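# The Exact Worst-Case Increase of the SVM Classification Error Coefficient under Uncorrelated Kernel Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Huang and Joseph measure the cost of training a support vector machine (SVM) on an approximate kernel matrix by the increase $\tilde C-C$ of their classification error coefficient. In their model, given the approximate matrix and the labels, the entrywise errors are uncorrelated, with mean zero and variance at most $\sigma^2$. They propose an approximate bound that is linear in $\sigma$. We find the best bound on the relative increase that this model supports, for positive semidefinite matrices with a common diagonal. For sample size $m$, regularization parameter $\lambda$ and failure probability $\delta$, put $\theta=\sigma/(\lambda\sqrt{m\delta})$. As $m\to\infty$ with $\theta/\sqrt m\to0$, we prove $\tilde C-C\le(1+o(1))\Gamma(\theta)\tilde C$, where $\Gamma(\theta)=\sqrt{\theta/2}-\theta/2$ for $\theta\le1/2$ and $\Gamma(\theta)=1/4$ otherwise. For large even $m$ and small $\lambda$ and $\sigma$, we construct unit-diagonal kernel matrices that asymptotically attain $\Gamma(\theta)$, for every $\theta$. In particular, the linear bound does not follow from the model.

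**Keywords:** Support vector machines, approximate kernel matrices, matrix perturbation, lower bounds.

## 1 Introduction

An SVM is often trained on a matrix $\tilde K$ that only approximates the kernel matrix $K$, because the data were quantized, suppressed or measured with noise. The user then needs to know what was lost, and must find out without seeing $K$.

Nguyen, Huang and Joseph [1] address this question through the *classification error coefficient* $C$, which is half the average of the dual variables. They show that $C$ estimates the Bayes risk consistently under standard conditions; Steinwart [2] has related results on the fraction of support vectors. They then model $\tilde K-K$ as zero-mean uncorrelated noise of variance at most $\sigma^2$, and obtain the approximate bound

$$\tilde C-C\ \lesssim\ \frac{\sigma\sqrt{m\sum_i\tilde\alpha_i^2}}{\operatorname{tr}\tilde K}\tag{1}$$

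at about 97% confidence, where $\tilde\alpha$ is the dual solution for $\tilde K$. The derivation is heuristic. It also assumes that the changes in the dual variables are themselves uncorrelated and centered, which cannot be checked from $\tilde K$. This leaves open what the noise model alone guarantees.

Rigorous perturbation results for the SVM use other information. Following the classical stability theory of quadratic programs [3], several analyses pass through the spectral norm of the error [4,5,7,8]. Some of them add a ridge term to the dual [7,8] or assume quadratic growth [5]. Others use the supremum norm of the error [6], or assume that the active set does not change [9]. Chance-constrained formulations [10] design a classifier that tolerates random kernel entries.

These results do not settle the question. Under the model of [1], the spectral norm of the error can be of order $\sigma m$: take $\tilde K=I$ and $K=(1-\sigma)I+\sigma ss^T$, with independent random signs $s_i$. A spectral argument then bounds the change in $C$ only by order $\sqrt{\sigma/\lambda}$. We show that $\sigma/\lambda$ can be replaced by $\sigma/(\lambda\sqrt m)$, and we find the constant.

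Our contributions, for positive semidefinite matrices with a common diagonal, are two. (i) We prove finite-sample bounds on the change of $C$ in both directions, with no assumption on the spectrum or on the dual solution. Up to lower-order terms, the relative increase is at most $\Gamma(\theta)$, and so at most $1/4$. (ii) For large even $m$ and small $\lambda$ and $\sigma$, we construct instances that satisfy the model exactly and come arbitrarily close to $\Gamma(\theta)$. On these instances no other confidence bound computed from $\tilde K$ and the labels can do better. The results concern the coefficient, and not the test error of the trained classifier.

Section 2 fixes the setting. Section 3 states the two theorems and the lemmas behind them. Section 4 compares them with (1), and Section 5 concludes. The proofs are in the Appendix.

## 2 SVM and the Kernel Error Model

### 2.1 SVM Background

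Let $y\in\{\pm1\}^m$ be the labels, $K$ a positive semidefinite matrix and $\lambda>0$. On $\mathbb R^m$ we use the normalized notation

$$\langle x,x'\rangle=\frac1m\sum_ix_ix_i',\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\langle x,\mathbf 1\rangle .$$

Put $Q_{ij}=y_iy_jK_{ij}$ and $A=Q/(m\lambda)$. The dual of the hinge-loss SVM with penalty $\lambda\|\mathrm w\|_{\mathcal H}^2/2$ is

$$\max_{\alpha\in[0,1]^m}G(\alpha),\qquad G(\alpha)=\bar\alpha-\tfrac12\langle\alpha,A\alpha\rangle .$$

A maximizer $\alpha$ satisfies

$$\langle\beta-\alpha,\mathbf 1-A\alpha\rangle\le0\qquad\text{for all }\beta\in[0,1]^m.\tag{2}$$

Taking $\beta=0$ gives $\lambda\|\mathrm w\|_{\mathcal H}^2=\langle\alpha,A\alpha\rangle\le\bar\alpha\le1$.

**Definition 1** ([1]). *The classification error coefficient is $C=\bar\alpha/2$.*

The coefficient is positive. By Lemma 3 below it does not depend on the choice of maximizer, so we may take the one of least norm. A tilde marks the quantities computed from $\tilde K$.

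### 2.2 Approximate Kernel Matrices

All probabilities are conditional on $(\tilde K,y)$, so we treat these as fixed and $K$ as random.

**A0.** The matrices $K$ and $\tilde K$ are positive semidefinite and have the same diagonal. The errors $\tilde K_{ij}-K_{ij}$, $i<j$, are pairwise uncorrelated, with mean zero and variance at most $\sigma^2$.

The second sentence is Assumption A0 of [1]. The first holds, for example, when a Gaussian kernel is applied to both the original and the reduced data.

For $\sigma>0$ and $\delta\in(0,1)$, define

$$\theta=\frac{\sigma}{\lambda\sqrt{m\delta}},\qquad \kappa=\sqrt{\theta/2},\qquad \Gamma(\theta)=\begin{cases}\kappa-\kappa^2,&\theta\le1/2,\\ 1/4,&\theta>1/2.\end{cases}$$

## 3 Effects of Kernel Errors on the Classification Error Coefficient

### 3.1 Upper Bounds

**Theorem 1.** *Under* A0, *each of the following holds with probability at least $1-\delta$:*

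$$\text{(a)}\quad \tilde C-C\le\Big(1+\frac{\max\{8,\sqrt2\,\theta\}}{\sqrt m}\Big)\,\Gamma(\theta)\,\tilde C;$$

$$\text{(b)}\quad \tilde C-C\le\frac{\lambda\|\tilde{\mathrm w}\|_{\mathcal H}^2}{8}+\frac{\theta}{4}\sqrt{\frac2m}\;\tilde C;$$

$$\text{(c)}\quad C-\tilde C\le\Big(1+\frac{8(1+\kappa)^3}{\sqrt m}\Big)^2(\kappa+\kappa^2)\,\tilde C.$$

For $\theta\le1/2$, and up to lower-order terms, the theorem says that

$$1-\kappa+\kappa^2\ \le\ C/\tilde C\ \le\ 1+\kappa+\kappa^2 .$$

The difficulty is that $\alpha$ depends on the errors, while A0 controls their action only on fixed vectors. As in [1, Proposition 1] and [3], we begin with the optimality conditions of the two programs. We then bring in a third vector, the conditional mean of $\alpha$ on the event that the bound fails. This vector is fixed, so A0 applies to it. It is also feasible, so it can be used in (2).

### 3.2 Matching Examples

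**Theorem 2.** *For every $\delta,\epsilon\in(0,1)$ there is $c_*>0$ with the following property. Let $m\ge1/c_*$ be even, and let $\lambda,\sigma\in(0,c_*]$. In each case below there are labels $y$, a fixed $\tilde K$ and a random $K$, both with unit diagonal, that satisfy* A0 *and for which the stated event has probability greater than $\delta$.*

*(a) For every $\theta$: $\quad\tilde C-C\ge(1-\epsilon)\Gamma(\theta)\tilde C$. Here $\tilde C\ge1/6$.*

*(b) For $\theta\le c_*$: $\quad C-\tilde C\ge(1-\epsilon)(\kappa+\kappa^2)\tilde C$.*

*(c) For $\theta\le1/\epsilon$: $\quad C-\tilde C\ge(\kappa+\kappa^2-\tfrac12-\epsilon)\tilde C$.*

Thus the function $\Gamma$ in Theorem 1(a) is optimal for every $\theta$, including its dependence on the confidence level. The function $\kappa+\kappa^2$ in Theorem 1(c) is asymptotically optimal as $\theta\to0$ and as $\theta\to\infty$.

The example for (a) starts in the plane. Two groups of points lie on the margin, one with dual variables equal to 1 and the other with dual variables equal to 0. A long second coordinate allows weight to move between the groups only at an exchange rate that differs from 1 by about $\sqrt\theta$. Displacing the points by order $\theta$ makes it profitable to move a constant amount of weight. The total weight then changes by order $\sqrt\theta$.

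The resulting kernel errors are correlated along rows, so they violate A0. We cancel the correlations exactly by adding a random matrix of rank at most two, which has almost no effect on the coefficient.

**Remark.** (i) Let $L(\tilde K,y)$ be any lower confidence bound for $C$, of level $1-\delta$, that is valid under A0. On the instance of Theorem 2(a), the event $C\ge L$ must intersect the stated event. Hence $L\le(1-(1-\epsilon)\Gamma(\theta))\tilde C$. Further computation with $\tilde K$ cannot improve the worst case.

(ii) The examples specify the law of $K$ given $(\tilde K,y)$, which is the object that A0 constrains. We do not claim that they arise from independent samples and a particular quantizer.

### 3.3 Technical Issues

Theorem 1 rests on two lemmas. Write $D=A-\tilde A$ and $\zeta=\theta\sqrt{2/m}$.

**Lemma 1.** *Under* A0, *all fixed $x,x'\in\mathbb R^m$ satisfy*

$$\mathbb E\|Dx\|^2\le\delta\theta^2\|x\|^2,\qquad \mathbb E\langle x',Dx\rangle^2\le\delta\zeta^2\|x\|^2\|x'\|^2 .$$

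Let $\mathcal E$ be an event of probability at least $\delta$, and let $\mathbb E_*$ denote expectation conditional on $\mathcal E$. Since $A\succeq0$, the formula $\langle x,x'\rangle_*=\mathbb E_*\langle x,Ax'\rangle$ defines a semi-inner product on bounded random vectors. Write $\|\cdot\|_*$ for its seminorm, and put

$$\mu=\mathbb E_*\alpha,\qquad a=2\tilde C,\qquad b=\bar\mu=2\,\mathbb E_*C,\qquad e=\zeta\sqrt{a(a+b)} .$$

**Lemma 2.** *Under* A0,

$$\langle\alpha,\alpha-\tilde\alpha\rangle_*\le b-a,\tag{3}$$

$$\langle\mu-\tilde\alpha,\tilde\alpha\rangle_*\ge b-a-e,\tag{4}$$

$$\langle\mu,\mu-\alpha\rangle_*\le\kappa^2b,\tag{5}$$

$$\|\tilde\alpha\|_*^2\le\lambda\|\tilde{\mathrm w}\|_{\mathcal H}^2+\zeta a\le(1+\zeta)a.\tag{6}$$

For Theorem 2 we read off $C$ from a nearly optimal dual vector. Call $\max G-G(\beta)$ the *gap* of $\beta\in[0,1]^m$. The next two lemmas are standard duality estimates, in the form that we need.

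**Lemma 3.** *If $\beta$ has gap at most $g$, then $|\bar\beta-2C|\le g+\sqrt{2g}$.*

**Lemma 4.** *Let $Q=\lambda ZZ^T+N$, where $N\succeq0$ and $Z$ has rows $z_i\in\mathbb R^2$. Put $u(\beta)=\frac1m\sum_i\beta_iz_i$. Suppose that $u\in\mathbb R^2$ and $\beta\in[0,1]^m$ satisfy $\beta_i=1$ whenever $z_i\cdot u<1$, and $\beta_i=0$ whenever $z_i\cdot u>1$. Then the gap of $\beta$ is at most*

$$\tfrac12|u-u(\beta)|^2+\frac{\beta^TN\beta}{2m^2\lambda}.$$

The last lemma turns a planar example into one that satisfies A0. Partition $\{1,\dots,m\}$ into blocks, each with equally many labels of either sign. Call $\beta$ *balanced* if $\sum_{i\in B}y_i\beta_i=0$ for every block $B$.

Let $U$ be a union of blocks with $M=|U|\ge4$. Let $s$ be uniform among the vectors that equal $\pm1$ on $U$, vanish elsewhere and sum to zero. Let $\chi$ be an independent Bernoulli variable with mean $p\in(0,1]$. For parameters $a>0$ and $\gamma\in(0,1)$, and a vector $v$ that is constant on blocks, set

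$$z_i=\Big(\frac{\mathbf 1_U(i)+\chi\gamma s_i}{\sqrt a},\,v_i\Big),\qquad \tilde z_i=\Big(\frac{\mathbf 1_U(i)}{\sqrt a},\,v_i\Big),\qquad \tau=\frac{\lambda\gamma\sqrt m}{a}.$$

**Lemma 5.** *Suppose that $\lambda(4/a+\max_iv_i^2)+2\tau\le1$. Then there are a random $N\succeq0$ and a fixed $\tilde N\succeq0$ with the following properties.*

*(i) The matrix $Q=\lambda ZZ^T+N$ has unit diagonal and mean $\tilde Q=\lambda\tilde Z\tilde Z^T+\tilde N$.*

*(ii) The entries $Q_{ij}$, $i<j$, are uncorrelated and have variance at most $p\tau^2$.*

*(iii) Every balanced $\beta\in[0,1]^m$ satisfies $\beta^T\mathbb E[N\mid\chi,s]\beta\le6\tau m$ and $\beta^T\tilde N\beta\le7\tau m$.*

### 3.4 Practical Issues

Theorem 1(a) needs only $\tilde C$, $m$, $\lambda$, $\sigma$ and $\delta$. If a relative increase $\ell<1/4$ is acceptable, solving $\Gamma(\theta)=\ell$ gives the noise level

$$\sigma^*=\tfrac12\big(1-\sqrt{1-4\ell}\big)^2\lambda\sqrt{m\delta},$$

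which is about $2\ell^2\lambda\sqrt{m\delta}$ for small $\ell$. At this level the relative increase is at most $(1+8/\sqrt m)\ell$, with probability at least $1-\delta$. Unlike the rule derived from (1), this one is quadratic in the tolerance.

Lemma 1, and hence Theorem 1, also holds for correlated zero-mean errors, if $\sigma^2$ bounds the largest eigenvalue of their covariance matrix. Suppose, for instance, that the variances are at most $\sigma_0^2$ and that only entries sharing an index are correlated. Then one may take $\sigma^2=2m\sigma_0^2$.

## 4 Evaluation of the Linear Bound

For matrices with unit diagonal, the right side of (1) equals $\sigma\|\tilde\alpha\|$, which lies between $2\sigma\tilde C$ and $\sigma$. The product $\sigma\lambda\sqrt m$ decides how this compares with the true worst case.

**Corollary 1.** *Consider unit-diagonal matrices satisfying* A0, *and let $m\to\infty$ through even integers, with $\lambda\to0$ and $\sigma\to0$.*

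*(a) If $\sigma\lambda\sqrt m\to0$, there are instances on which $(\tilde C-C)/\sigma\to\infty$ in probability.*

*(b) If $\sigma\lambda\sqrt m\to\infty$, then $(\tilde C-C)_+/(\sigma\tilde C)\to0$ in probability on every sequence of instances.*

So (1) can fail by an unbounded factor in the first regime, and is loose by an unbounded factor in the second.

As an example, take $\lambda=m^{-3/4}$ and $\sigma=m^{-1/4}$. This choice meets the consistency conditions $\lambda\to0$ and $m\lambda\to\infty$ of [1], and (1) predicts an increase of at most $m^{-1/4}$. But $\theta>1/2$ for every $\delta$. Theorem 2(a) therefore gives instances with $\tilde C-C\ge1/24-o(1)$, with probability tending to one. In these instances $\mathbb EC\neq\tilde C$. Hence Assumption B2 of [1], that the changes in the dual variables are centered, does not follow from the smallness of $\sigma$.

Theorem 1(b) also shows what A0 excludes. Fix a distribution, a quantizer and a Gaussian kernel, and let $\lambda\to0$ with $m\lambda\to\infty$. By [1, Theorem 1] and its proof, $C$ and $\tilde C$ converge in probability to the Bayes risks before and after quantization, and $\lambda\|\tilde{\mathrm w}\|_{\mathcal H}^2\to0$. If A0 holds, we may take $\sigma\le1$, and the right side of Theorem 1(b) tends to zero. *A quantizer that raises the Bayes risk therefore violates* A0 *for all large $m$.*

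## 5 Conclusion

Under A0, the change in the classification error coefficient is governed by $\sigma/(\lambda\sqrt m)$. For large samples, and for small $\lambda$, $\sigma$ and $\sigma/(m\lambda)$, the worst relative increase is $\Gamma(\theta)$. It grows like a square root and stops at $1/4$. Two questions remain open. For a decrease of the coefficient at intermediate $\theta$, our bounds on $C/\tilde C$ differ by up to $1/2$. Also, $\Gamma$ is optimal over all instances, and a particular $\tilde K$ may admit a smaller bound.

## Appendix

**Proof of Lemma 1:** The matrix $D$ is symmetric with zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance at most $\sigma^2/(m\lambda)^2=\delta\theta^2/m$. Hence $\mathbb E(Dx)_i^2\le\delta\theta^2\|x\|^2$ for each $i$, which gives the first bound. For the second, write

$$\langle x',Dx\rangle=\frac1m\sum_{i<j}D_{ij}(x_i'x_j+x_j'x_i),$$

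and use $\sum_{i<j}(x_i'x_j+x_j'x_i)^2\le2m^2\|x\|^2\|x'\|^2$. ∎

**Proof of Lemma 2:** We have $\mathbb E_*X\le\mathbb EX/\delta$ for $X\ge0$. So Lemma 1 gives, for fixed $x$ and $x'$,

$$\mathbb E_*\|Dx\|^2\le\theta^2\|x\|^2,\qquad |\mathbb E_*\langle x',Dx\rangle|\le\zeta\|x\|\|x'\|.\tag{7}$$

The vectors $\tilde\alpha$ and $\mu$ are fixed and lie in $[0,1]^m$. Hence $\|\tilde\alpha\|^2\le a$ and $\|\mu-\tilde\alpha\|^2\le a+b$.

For (3), apply (2) with $\beta=\tilde\alpha$ and take $\mathbb E_*$.

For (4), apply (2) to the approximate problem with $\beta=\mu$. This gives $\langle\mu-\tilde\alpha,\tilde A\tilde\alpha\rangle\ge b-a$. By (7), replacing $\tilde A$ with $\mathbb E_*A$ costs at most $e$.

Inequality (6) follows in the same way from $\langle\tilde\alpha,\tilde A\tilde\alpha\rangle=\lambda\|\tilde{\mathrm w}\|_{\mathcal H}^2\le a$.

For (5), note that $\mathbb E_*\langle\mu-\alpha,\tilde A\mu\rangle=0$. Therefore

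$$\begin{aligned}\langle\mu,\mu-\alpha\rangle_*&=\mathbb E_*\langle\mu-\alpha,D\mu\rangle\le\theta\|\mu\|\big(\mathbb E_*\|\alpha-\mu\|^2\big)^{1/2}\\&\le\frac\theta2\big(\|\mu\|^2+\mathbb E_*\|\alpha-\mu\|^2\big)=\frac\theta2\,\mathbb E_*\|\alpha\|^2\le\kappa^2b.\qquad∎\end{aligned}$$

**Proof of Theorem 1:** For each part, suppose that the inequality fails on an event $\mathcal E$ of probability at least $\delta$, and apply Lemma 2 to $\mathcal E$. Put $S=\|\tilde\alpha\|_*^2$. Completing the square in (3) gives

$$\|\alpha-\tilde\alpha/2\|_*^2\le S/4+b-a.\tag{8}$$

In particular $a-b\le S/4$. If (b) fails on $\mathcal E$, then averaging gives $a-b>(\lambda\|\tilde{\mathrm w}\|_{\mathcal H}^2+\zeta a)/4$, contrary to (6). This proves (b). Since $\lambda\|\tilde{\mathrm w}\|_{\mathcal H}^2\le2\tilde C$, it also proves (a) for $\theta>1/2$.

We treat the remaining cases together. Put $t=-\kappa$ for (a), where now $\kappa\le1/2$, and put $t=\kappa$ for (c). Let $H(x)=1+x+x^2$ and $h=H(t)\ge3/4$. Define $T$ by

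$$b-a=Ta\,t(1+t)=Ta(h-1).$$

Averaging over $\mathcal E$ gives $T>1+8/\sqrt m$ in case (a). In case (c) it gives $T>(1+d)^2$, where $d=8(1+\kappa)^3/\sqrt m$. As $\zeta=2\sqrt2\kappa^2/\sqrt m$, both cases have $T>1+\zeta$. So $S<Ta$ by (6).

We claim that

$$a\kappa^2(T-1)\le2he.\tag{9}$$

This is clear if $e\ge Ta\kappa^2$, so assume that $e<Ta\kappa^2$. Then $S>0$. Otherwise (3) and (4) would give $0\le b-a\le e$, which forces $t=\kappa$ and $Ta\kappa^2\le e$.

By (8) we can write $b-a=Sk(1+k)$ with $k\ge-1/2$. The function $x(1+x)$ increases on $[-1/2,\infty)$, and $S<Ta$. So $k$ has the sign of $t$, and $|k|>|t|$. The functions

$$\frac{x}{1+x}\qquad\text{and}\qquad\frac{xH(x)}{1+x}=x+\frac{x^3}{1+x}$$

increase on $(-1,\infty)$ and vanish at 0. Comparing their values at $k$ and $t$, and multiplying by $b-a$, gives

$$Sk^2\ge Ta\kappa^2>e,\qquad Sk^2H(k)\ge Ta\kappa^2h.\tag{10}$$

The triangle inequality and (8) give $\|\alpha\|_*\le(1+k)\sqrt S$. The Cauchy–Schwarz inequality and (4) give $\|\mu\|_*\ge(SH(k)-e)/\sqrt S$. Hence

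$$\|\mu\|_*-\|\alpha\|_*\ge(Sk^2-e)/\sqrt S>0 .$$

Using (5), then $H(k)\ge k^2$, and then (10), we obtain

$$\begin{aligned}\kappa^2b&\ge\|\mu\|_*\big(\|\mu\|_*-\|\alpha\|_*\big)\ge Sk^2H(k)\Big(1-\frac e{Sk^2}\Big)^2\\&\ge Ta\kappa^2h\Big(1-\frac e{Ta\kappa^2}\Big)^2\ge Ta\kappa^2h-2he .\end{aligned}$$

Substituting $b=a+Ta(h-1)$ proves (9).

By the definition of $e$, (9) reads

$$T-1\le4\sqrt2\,h\sqrt{(1+b/a)/m}.$$

In case (a) we have $h\le1$ and $b<a$, so $T\le1+8/\sqrt m$. In case (c) we have $1+b/a\le2Th$ and $h\le(1+\kappa)^2$. So $T-1\le d\sqrt T$, and $\sqrt T\le1+d$. Both conclusions contradict the lower bounds on $T$. ∎

**Proof of Lemma 3:** Put $x=\beta-\alpha$ and $t=-\langle x,\mathbf 1-A\alpha\rangle$, so that $t\ge0$ by (2). The gap of $\beta$ equals $t+\frac12\langle x,Ax\rangle$. Also $\bar x=-t+\langle x,A\alpha\rangle$, and

$$\langle x,A\alpha\rangle^2\le\langle x,Ax\rangle\langle\alpha,A\alpha\rangle\le2g.\qquad∎$$

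**Proof of Lemma 4:** For every $\alpha\in[0,1]^m$,

$$\begin{aligned}G(\alpha)&\le\bar\alpha-\tfrac12|u(\alpha)|^2\le\frac1m\sum_i\alpha_i(1-z_i\cdot u)+\tfrac12|u|^2\\&\le\bar\beta-u\cdot u(\beta)+\tfrac12|u|^2 .\end{aligned}$$

The last step uses the hypothesis on $\beta$. Now subtract $G(\beta)=\bar\beta-\frac12|u(\beta)|^2-\beta^TN\beta/(2m^2\lambda)$. ∎

**Proof of Lemma 5:** Put $c=\lambda\gamma/a=\tau/\sqrt m$. The matrix $\lambda ZZ^T-\lambda\tilde Z\tilde Z^T$ vanishes outside $U\times U$. On $U\times U$ its entries are

$$\chi c(s_i+s_j)+\chi c\gamma\,s_is_j.\tag{11}$$

Multiply $\sum_is_i=0$ by one, or by three, distinct coordinates and take expectations. For distinct indices in $U$, this gives

$$\mathbb Es_is_j=\rho:=-\frac1{M-1},\qquad \mathbb Es_is_js_ks_l=\frac3{(M-1)(M-3)} .$$

The covariances of a permutation-invariant array, indexed by the pairs in $U$, are described by a triple. Its components are the variance, the covariance of two pairs that share one index, and the covariance of two disjoint pairs. A single random sign placed in every entry, the array $s_i+s_j$ and the array $s_is_j$ have the respective triples

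$$V_0=(1,1,1),\qquad V_1=\frac{(2M-4,\ M-4,\ -4)}{M-1},\qquad V_2=\frac M{(M-1)^2}\Big(M-2,\ -1,\ \frac2{M-3}\Big).$$

Direct substitution shows that

$$V_1+(M-3)V_2+\frac{2M-4}{(M-1)^2}V_0=\Big(\frac{M(M-2)}{M-1},\,0,\,0\Big).\tag{12}$$

Split (11) into $\chi c(s_i+s_j)$, $\chi c\gamma(s_is_j-\rho)$ and $\chi c\gamma\rho$. These three arrays are mutually uncorrelated: the first two are centered given $\chi$, and they have opposite parity under $s\mapsto-s$. So (11) has the triple

$$pc^2\big[V_1+\gamma^2V_2+(1-p)\gamma^2\rho^2V_0\big].$$

Let $s'$ be a copy of $s$ and let $\xi$ be a uniform sign, independent of each other and of $(\chi,s)$. Define

$$R=c_2\,s's'^T+c_0(1+\xi)\mathbf 1_U\mathbf 1_U^T\succeq0,$$

where $c_0,c_2\ge0$ are given by

$$c_2^2=pc^2(M-3-\gamma^2),\qquad c_0^2=pc^2\,\frac{2M-4-(1-p)\gamma^2}{(M-1)^2}.$$

Adding $R$ to (11) makes the triple equal to $pc^2$ times (12). The entries above the diagonal are then uncorrelated, with variance at most $pc^2M\le p\tau^2$.

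We have $c_2\le\tau$ and $c_0\le c\sqrt{2/M}$, so $0\le R_{ii}\le2\tau$. The matrix $\mathbb Ess^T$ is $M/(M-1)\le4/3$ times an orthogonal projection that annihilates $\mathbf 1_U$. The two terms of $\mathbb ER$ thus act on orthogonal subspaces, and $\mathbb ER\preceq2\tau I$.

It remains to normalize the diagonal. Let

$$L_i=\lambda\big(\mathbf 1_U(i)(1+\gamma)^2/a+v_i^2\big)+2\tau .$$

This number is constant on blocks and at most 1. Let $\Lambda$ be the diagonal matrix with $\Lambda_{ii}=L_i-\lambda|z_i|^2-R_{ii}$. Then $0\le\Lambda_{ii}\le4c+2\tau\le4\tau$.

Let $P_{ij}=(1-L_i)y_iy_j$ if $i$ and $j$ lie in the same block, and $P_{ij}=0$ otherwise. The matrix $P$ is fixed and positive semidefinite, and it annihilates balanced vectors.

Take $N=R+\Lambda+P$ and $\tilde N=\mathbb EN+pc\gamma\,\mathbb Ess^T$. Property (i) holds by construction. Property (ii) holds because $\Lambda$ and $P$ add no randomness off the diagonal. Property (iii) follows from $\mathbb ER\preceq2\tau I$, $\Lambda\preceq4\tau I$ and $pc\gamma\,\mathbb Ess^T\preceq\tau I$. ∎

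**Proof of Theorem 2:** Fix $\eta\in(0,1/16]$, small in terms of $\epsilon$, such that $p=(1+\eta)\delta\le1$. Put

$$q=\tfrac12-2\eta\ge\tfrac38,\qquad \phi=\frac{1-4\eta}{1+\eta}.$$

Below, $o(1)$ refers to $m\to\infty$ with $\eta$, $\delta$ and $\epsilon$ fixed, uniformly in $\lambda$ and $\sigma$.

We apply Lemma 5 and set $K_{ij}=y_iy_jQ_{ij}$ and $\tilde K=\mathbb EK$. In each construction we shall have

$$\gamma/a\le\phi\kappa^2/q=\theta/(1+\eta).\tag{13}$$

This gives $p\tau^2\le\sigma^2$, so A0 holds. It also gives $\tau\le\sigma/\sqrt\delta$. The quantities $1/a$ and $\max_i|v_i|$ will be bounded in terms of $\eta$ and $\epsilon$. So the hypothesis of Lemma 5 holds when $c_*$ is small.

*Parameters for (a) and (b).* For (a), put $k=\sqrt\phi\,\min\{\kappa,1/2\}$. For (b), put $k=-\sqrt\phi\,\kappa$, and take $c_*$ so small that $\kappa\le\eta/4$.

Use three blocks, of sizes $mn_1$, $mn_2$ and $mn_3$. Let $mn_1$ be an even integer nearest to $m(1-\eta)/(2(1-k+k^2))$, and let $mn_3$ be an even integer nearest to $m\eta$. The block $B_2$ takes the remaining points. Put

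$$U=B_1\cup B_2,\qquad a=n_1,\qquad r=ak(1-k),\qquad \gamma=ak^2/q,\qquad \ell=r/q .$$

Then (13) holds, and $(1-k)\gamma=k\ell>0$. For large $m$ we have $0.45\le a\le0.75$, $n_3\ge\eta/2$, $|\ell|\le1/2$ and $\gamma\le|k|$.

Since $a-r=(1-\eta)/2+o(1)$,

$$q+r=n_1-\tfrac32\eta+o(1),\qquad q-r=n_2-\tfrac32\eta+o(1).\tag{14}$$

Define

$$v_i=\frac{1-\ell}\eta\ \text{ on }B_1,\qquad v_i=\frac{1+\ell}\eta\ \text{ on }B_2,\qquad v_i=-\frac{(1-\ell)n_1}{\eta n_3}\ \text{ on }B_3 .$$

Note that $\tau m/(m^2\lambda)=k^2/(q\sqrt m)=k^2o(1)$.

*The approximate problem.* Let $\tilde\beta$ be the indicator of $B_1\cup B_3$, which is balanced, and let $u=(\sqrt a,0)$. Then $\tilde z_i\cdot u$ equals 1 on $U$ and 0 on $B_3$. Also $\frac1m\sum_i\tilde\beta_i\tilde z_i=u$. By Lemmas 4 and 5(iii), the gap of $\tilde\beta$ is $k^2o(1)$. For large $m$, Lemma 3 gives

$$|2\tilde C-(a+n_3)|\le2|k|\eta.\tag{15}$$

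In particular $\tilde C\ge1/6$.

*The original problem.* Condition on $\chi=1$, and let $u=((1-k)\sqrt a,\ k\eta)$. Then

$$z_i\cdot u=\begin{cases}1+k\ell(s_i-1),&i\in B_1,\\ 1+k\ell(s_i+1),&i\in B_2,\\ -k(1-\ell)n_1/n_3,&i\in B_3.\end{cases}$$

The last value is less than 1. It is negative if $k>0$, and at most $9/16$ if $-\eta/4\le k<0$.

Obtain $\beta$ from $\tilde\beta$ by two changes, each split equally between the two labels:

- lower the coordinates in $\{i\in B_1:s_i=1\}$ by a total of $m(q+r)/2$;
- raise the coordinates in $\{i\in B_2:s_i=-1\}$ by a total of $m(q-r)/2$.

The sum of $s_i$ over any fixed set has mean zero and variance at most $m$. By Chebyshev's inequality and (14), with probability $1-o(1)$ these changes can be made within $[0,1]^m$. Fix such a $\beta$ as a function of $s$. It is balanced, it has $\bar\beta=a+n_3-r$, and together with $u$ it satisfies the hypothesis of Lemma 4.

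Since $q\pm r=q(1\pm\ell)$, the two changes cancel in the second coordinate of $u(\beta)$, which stays zero. Since $r+q\gamma=ak$, the first coordinate is

$$\frac{a+\gamma\langle s,\tilde\beta\rangle-\frac{q+r}2(1+\gamma)+\frac{q-r}2(1-\gamma)}{\sqrt a}=(1-k)\sqrt a+\frac{\gamma\langle s,\tilde\beta\rangle}{\sqrt a}.$$

By Lemma 4, the gap of $\beta$ is at most

$$\frac{k^2\eta^2}2+\frac{\gamma^2\langle s,\tilde\beta\rangle^2}{2a}+\frac{\beta^TN\beta}{2m^2\lambda}.$$

The last two terms have expectation $k^2o(1)$, by $\mathbb E\langle s,\tilde\beta\rangle^2\le1/m$ and Lemma 5(iii). By Markov's inequality, the gap is at most $k^2\eta^2$ with conditional probability $1-o(1)$. Lemma 3 then gives

$$|2C-(a+n_3-r)|\le2|k|\eta.\tag{16}$$

We have $|r|\ge|k|/5$. So (15) and (16) imply

$$\frac{\tilde C-C}{\tilde C}=(1+O(\eta))\,k(1-k),$$

with an absolute implied constant. This holds with probability at least $p(1-o(1))$, which exceeds $\delta$ for large $m$. As $\phi=1-O(\eta)$, a small enough $\eta$ gives (a) and (b).

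*Part (c).* Use a single block $U=\{1,\dots,m\}$, and $v=0$. Define $\omega>1$ by $\omega^2-\omega=\phi\kappa^2$, and put $a=q/\omega^2$ and $\gamma=1-1/\omega$. Then (13) holds with equality. Since $\theta\le1/\epsilon$, the number $a$ is bounded below, and $\tau m/(m^2\lambda)=o(1)$.

For the approximate problem, take $\tilde\beta=a\mathbf 1$ and $u=(\sqrt a,0)$. Lemmas 3–5 give $2\tilde C=a+o(1)$.

Given $\chi=1$, take $u=(\omega\sqrt a,0)$. Then $z_i\cdot u=1$ where $s_i=-1$, and $z_i\cdot u>1$ elsewhere. Since $q<1/2$, with probability $1-o(1)$ there is a balanced $\beta\in[0,1]^m$ that is supported on $\{i:s_i=-1\}$ and has $\bar\beta=q$. It satisfies $u(\beta)=u$. Lemmas 3–5 and Markov's inequality give $2C=q+o(1)$, with conditional probability $1-o(1)$.

Thus $C/\tilde C=\omega^2+o(1)$ with probability at least $p(1-o(1))$. As $\eta\to0$, uniformly for $\theta\le1/\epsilon$,

$$\omega^2\to\tfrac12+\kappa^2+\sqrt{\tfrac14+\kappa^2}\ \ge\ \tfrac12+\kappa+\kappa^2 .$$

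This proves (c). ∎

**Proof of Corollary 1:** We have $\frac12\min\{\kappa,\frac12\}\le\Gamma(\theta)\le\kappa$ and $\kappa/\sigma=(2\sigma\lambda\sqrt{m\delta})^{-1/2}$.

For (a), apply Theorem 2(a) with $\epsilon=1/2$, and with $\delta\to1$ slowly enough that its hypotheses hold. With probability tending to one, $\tilde C-C\ge\frac1{24}\min\{\kappa,\frac12\}$. After division by $\sigma$, this tends to infinity.

For (b), the hypothesis implies $m\lambda\to\infty$. For each fixed $\delta$ we then have $\theta/\sqrt m\to0$ and $\kappa/\sigma\to0$, and Theorem 1(a) gives the claim. ∎
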